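# Generalized Nonparametric Deconvolution under Unknown Common Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=VA\eta$, where $L\ge2$ measurements load on finitely many independent, continuously distributed shocks $\eta$, all multiplied by an independent, unobserved volatility $V>0$. It covers the conditionally heteroskedastic factor model left open by Bonhomme and Robin (2008). Let $A$ have rank $L$ and let $Y$ have a finite moment of some positive order. We show that the distribution of $Y$ determines those of $V$ and $A\eta$ up to scale, even when the loadings and the number of shocks are unknown, in three cases: some shock has an infinite moment and $V$ or $1/V$ is bounded; some shocks have regular heavy tails, of lognormal or Weibull type, and the others have exponential moments; all shocks have exponential moments and the moments of one are generic. For known loadings of full quadratic rank, we give explicit conditions for centered light-tailed shocks. Some condition is needed: in Kotlarski's model, we construct a homoskedastic process and an ARCH process with different factor densities and the same observable distribution. When identification holds and the number of shocks has a known bound, a minimum distance estimator is consistent without regularization.

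**JEL codes:** C13, C14, C23.

**Keywords:** Factor models, deconvolution, conditional heteroskedasticity, heavy tails, Mellin transformation, earnings dynamics.

## 1 Introduction

In this paper, we study factor models of the form $Y=VA\eta$. The vector $Y$ collects $L$ measurements, $\eta$ collects $K$ independent shocks, and $V$ is an unobserved volatility that multiplies all of them. The number of shocks may be much larger than the number of measurements. We ask whether the distribution of $V$ can be separated from the distributions of the shocks when neither is parametrized.

The question arises whenever independence is used for identification. Fat tails in earnings growth may reflect non-normal shocks, or differences in risk across workers and over time (Meghir and Pistaferri, 2004). In macroeconomics, common volatility is a leading objection to identification based on independent shocks (Montiel Olea, Plagborg-Møller and Qian, 2022).

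When $V$ is constant, Kotlarski (1967) and Székely and Rao (2000) identify the factor distributions, and Bonhomme and Robin (2008, hereafter BR) estimate up to $L(L+1)/2$ of them. These arguments use the additivity of log characteristic functions, which a random $V$ destroys. BR close their paper by asking for identification and estimation of factor densities in the model

$$y_t=A\varepsilon_t,\qquad \varepsilon_t^k=\sigma(\varepsilon_{t-1})\,\eta_t^k,\qquad k=1,\dots,K. \tag{1}$$

Later work relaxes independence in other ways. Ben-Moshe (2018) allows dependence within groups of factors. Botosaru and Sasaki (2018) and Arellano, Blundell and Bonhomme (2017) let the distribution of persistent shocks depend on the persistent state, keeping the transitory component independent of it. The closest results are those of Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025). They allow common volatility and identify a square loading matrix under genericity conditions on a higher-order moment tensor. In that case the factors are linear functions of the data. Our problem is to recover distributions, and to do so when $K>L$.

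Our main result concerns heavy tails, which characterize earnings growth (Guvenen *et al.*, 2021). Suppose that the shocks are continuously distributed, that $A$ has rank $L\ge2$, and that $Y$ has a finite moment of positive order. If one shock has an infinite moment and the volatility is bounded away from zero, as in standard ARCH models, then a single cross-section identifies the distributions of $V$ and $A\eta$ up to scale. Neither the loadings nor the number of shocks need be known. Identification results for homoskedastic factor models then carry over. We reach the same conclusion, without the bound on $V$, for regular heavy tails of lognormal or Weibull type, and for light tails with generic moments.

The conclusion is false for some light-tailed shocks. We give a counterexample to identification in model (1) with two measurements and three factors, valid for any panel length. Under BR's rank condition and with symmetric light-tailed shocks, such a failure requires the standardized loadings to form a maximal system of equiangular lines.

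The proofs use several known ideas. Large values of a sum of heavy-tailed variables come from a single term, at least along a subsequence (Foss and Korshunov, 2007). Such values bias an independent multiplier by a power (Breiman, 1965). The link between sums of fourth powers and equiangular lines is in Reznick (1992). The counterexample builds on the fixed-point property of the Dickman distribution (Vervaat, 1979).

Section 2 derives the identifying restrictions, and section 3 states the identification results. Section 4 presents the estimator, section 5 discusses earnings dynamics, and section 6 concludes. Proofs are in the appendix.

## 2 Identifying restrictions

### 2.1 Model and assumptions

Let $a_1,\dots,a_K$ be the columns of $A$, and write

$$Y=VZ,\qquad Z=A\eta=\sum_{k=1}^Ka_k\eta_k .$$

We denote the Euclidean norm by $|\cdot|$ and equality in distribution by $\sim$. The following assumption is maintained throughout.

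**Assumption A1** *The matrix $A$ has rank $L\ge2$, and its columns are nonzero and pairwise non-collinear. The variables $V>0,\eta_1,\dots,\eta_K$ are mutually independent, and each $\eta_k$ has a continuous distribution function. Moreover, $\mathbb E|Y|^{s_0}<\infty$ for some $s_0>0$.*

A *competing structure* is an independent pair $(V',Z')$ such that $V'>0$, $V'Z'\sim Y$, and $Z'=\mu'+A'\eta'$. Here $\mu'$ is a constant, $A'$ has finitely many columns, and $\eta'$ has independent components. Nothing else is required of it.

We say that *separation holds* if every competing structure satisfies

$$Z'\sim\rho Z\quad\text{and}\quad V'\sim V/\rho\qquad\text{for some }\rho>0. \tag{2}$$

We say that *separation holds given $A$* if (2) is true of every competing structure with $A'=A$.

Some statements also use BR's rank condition, which implies $K\le L(L+1)/2$.

**Assumption A2** *The matrices $a_ka_k^{\mathrm T}$, $k=1,\dots,K$, are linearly independent.*

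**Example 1** The repeated measurement model with common volatility is

$$Y_1=V(\eta_1+\eta_2),\qquad Y_2=V(\eta_1+\eta_3).$$

It satisfies A2. Any two nonzero linear combinations of $Y_1$ and $Y_2$ share a shock, so one cannot isolate $V$ by applying Kotlarski's lemma to logarithms.

**Example 2** In model (1), take $V=\sigma(\varepsilon_{t-1})$ and $\eta=\eta_t$. More generally, $V$ may depend on the whole past and on individual effects, provided it is independent of the current shocks.

### 2.2 Restrictions on homogeneous functions

A function $p$ is homogeneous of degree $s$ if $p(rz)=r^sp(z)$ for all $r>0$. Then $\mathbb Ep(Y)=\mathbb EV^s\,\mathbb Ep(Z)$, so volatility affects all functions of the same degree by the same factor. These expectations may be infinite because of $V$ alone. The next lemma replaces $V$ and $V'$ by variables with lighter tails. Let

$$\alpha=\sup\{s:\mathbb E|Z|^s<\infty\}\in(0,\infty].$$

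**Lemma 1** *Fix a competing structure. Then $Z'$ has the same index $\alpha$. There are positive variables $W,W'$, independent of $Z,Z'$ and with finite moments of all orders in $[0,2\alpha)$, such that $WZ\sim W'Z'$. The function $c(s)=\mathbb EW^s/\mathbb EW'^s$ satisfies*

$$\mathbb Ep(Z')=c(s)\,\mathbb Ep(Z) \tag{3}$$

*for every Borel $p\ge0$ that is homogeneous of degree $s\in[0,2\alpha)$, and*

$$\mathbb EV^s=c(s)\,\mathbb EV'^s,\qquad 0<s<s_0. \tag{4}$$

*If $c(s)=\rho^s$ for all small $s>0$, then (2) holds.*

Identification therefore amounts to showing that $c$ is an exponential function.

## 3 Identification

### 3.1 Heavy tails

We call a variable $\xi$ *light-tailed* if $\mathbb Ee^{r|\xi|}<\infty$ for some $r>0$. We say that it has *regular heavy tails* if, for some $\gamma>1$ and some positive log-convex sequence $\beta_n$, the ratio $\mathbb E|\xi|^n/[(n!)^\gamma\beta_n]$ is bounded away from zero and infinity. Lognormal variables and Weibull variables with shape below one have this property, after any shift.

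**Theorem 2** *Under A1, separation holds in each of the following cases.*

*(a) Some shock has an infinite moment of positive order, and $V$ or $1/V$ is bounded.*

*(b) Some shock has regular heavy tails, and every other shock has regular heavy tails or is light-tailed.*

Case (a) includes Student, Pareto and stable shocks. It requires neither regular variation nor a finite mean, and it leaves the tails of the other shocks free.

To see why it holds, consider large observations close to the line spanned by $a_1$, where $\eta_1$ is a shock with the heaviest tail. They are caused by $\eta_1$. Their component orthogonal to $a_1$ is thus an ordinary draw of the other shocks, multiplied by a volatility whose distribution has been reweighted by its $\alpha$th power. Every competing structure must reproduce this, which gives $c(\alpha+z)=c(\alpha)c(z)$. Hence $c$ is exponential up to a periodic factor, and the bound on $V$ or $1/V$ removes that factor.

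### 3.2 Light tails

With light tails, separation holds generically, again for any number of shocks and unknown loadings.

**Theorem 3** *Let A1 hold and let all shocks be light-tailed. Let $\mathbb F_0$ be the field generated by the entries of $A$, the moments of $\eta_2,\dots,\eta_K$, and the first two moments of $\eta_1$. If $\mathbb E\eta_1^3,\mathbb E\eta_1^4,\dots$ are algebraically independent over $\mathbb F_0$, then separation holds.*

As $\mathbb F_0$ is countable, the condition has probability one under any prior that gives every finite vector of these moments a density, conditionally on the generators of $\mathbb F_0$. It is of no help for a given parametric family, however. For known loadings we can be explicit. Define

$$F_n(u)=\frac{\mathbb E(u^{\mathrm T}Z)^n}{n!},\qquad \mathcal D_n=\operatorname{span}\{(a_k^{\mathrm T}u)^n:\ k\le K\}.$$

**Theorem 4** *Let A1 and A2 hold, and let the shocks be light-tailed with zero means. Suppose that:*

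*(i) $F_2^2\notin\mathcal D_4$;*

*(ii) either all shocks are symmetric, or $F_5\notin\mathcal D_5$, $F_7\notin\mathcal D_7$ and $F_3^2\notin\mathcal D_6+\mathbb RF_6$.*

*Then separation holds given $A$.*

*For each such $A$, conditions (i) and (ii) hold outside a proper algebraic subset of the cumulants of order at most seven. Condition (i) can fail only if $K=L(L+1)/2$ and the vectors $\operatorname{Var}(Z)^{-1/2}a_k$ span equiangular lines.*

A system of $L(L+1)/2$ equiangular lines exists only if $L\in\{2,3\}$ or $L+2$ is an odd square (Lemmens and Seidel, 1973). In Example 1, the lines are equiangular exactly when the three shocks have the same variance.

### 3.3 Factor distributions

Once separation holds, we are back to the homoskedastic model.

**Corollary 5** *Let A1 hold.*

*(a) Suppose that A2 holds, that separation holds given $A$, and that the shocks have zero means, finite variances and characteristic functions without real zeros. Then every competing structure with $A'=A$ and zero-mean shocks has $\eta'\sim\rho\eta$ and $V'\eta'\sim V\eta$. In particular, the joint distribution of the factors $\varepsilon_t$ in model (1) is identified from that of $y_t$.*

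*(b) If separation holds, each column of $A$ attached to a non-normal shock is proportional to a column of $A'$ in every competing structure.*

### 3.4 Failures of identification

In model (1), one might hope that more periods would remove the need for conditions on the shocks. They do not. Nor can one give each factor its own unrestricted volatility function.

**Theorem 6** *(a) With the loadings of Example 1, there are two stationary models of the form (1) that imply the same distribution for the whole process $(y_t)$. In both, the shocks have zero means, densities, all exponential moments, and characteristic functions without real zeros. The first has $\sigma\equiv1$, and its factors have kurtosis 7.5. The second has a Borel function $\sigma$ with values in $(0,1]$, and its factors have kurtosis 5.1. Separation also fails in Example 1 for some symmetric light-tailed shocks of equal variance.*

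*(b) Let $A$ be as in A1, with $a_1$ a linear combination of the other columns. Replace $\sigma$ in (1) by Borel functions $\sigma_1,\dots,\sigma_K$. Then there are two stationary models with standard normal shocks, the same distribution of $(y_t)$, and different distributions of $\varepsilon^1_t$.*

Part (a) shows that the tail conditions of Theorem 2, the genericity in Theorem 3 and condition (i) of Theorem 4 cannot simply be dropped.

## 4 The estimator

Let $\widehat\varphi_Y$ be the empirical characteristic function of an i.i.d. sample of size $N$, and let $\bar K\ge K$ be known. Consider all independent pairs $V'>0$ and $Z'=\mu'+A'\eta'$ with at most $\bar K$ independent shocks. We fix the scale by $\mathbb E[|Z'|/(1+|Z'|)]=1/2$, and normalize the true pair in the same way. If $A$ is known, we impose $A'=A$. Let $(\widehat V,\widehat Z)$ minimize, to within $1/N$,

$$\int\left|\widehat\varphi_Y(u)-\mathbb Ee^{iV'u^{\mathrm T}Z'}\right|^2e^{-|u|^2}\,du .$$

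**Theorem 7** *Let A1 hold, and suppose that separation holds (given $A$, if $A$ is known). Then, almost surely, the distributions of $\widehat V$ and $\widehat Z$ converge weakly to those of $V$ and $Z$. If $A$ is known and the assumptions of Corollary 5(a) hold, then almost surely the distribution function of each estimated shock converges uniformly to that of $\eta_k$, up to location.*

No sieve, penalty or compactness restriction is needed. The reason is that separation was established against unrestricted competitors, which include all limits of normalized sequences of fitted structures.

## 5 Application to earnings dynamics

BR write earnings growth as the sum of a permanent shock and a differenced transitory shock. Let workers differ in risk:

$$\Delta y_{it}=V_i\,(e_{it}+r_{it}-r_{i,t-1}).$$

With $L$ growth rates, there are $K=2L-1$ factors after merging collinear columns, and A2 holds.

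If some shock has a Pareto tail and $V_i$ is bounded away from zero, Theorem 2 separates the distribution of risk from that of the shocks using two growth rates. The conclusion is unchanged if the components follow linear dynamics of unknown form, as long as A1 holds. In that case there may be no known pair of growth rates that are independent given $V_i$.

BR fit zero-mean normal mixtures, which are symmetric and light-tailed. For $L\ge3$ we have $K<L(L+1)/2$, so Theorem 4 applies. For $L=2$ the model is Example 1 up to signs. With stationary shocks, the factor variances are $\sigma_r^2$, $\sigma_e^2+\sigma_r^2$ and $\sigma_e^2+\sigma_r^2$, so Theorem 4 applies whenever $\sigma_e>0$. In both cases, excess kurtosis due to the shocks is distinguishable from excess kurtosis due to heterogeneous risk.

Lastly, separation delivers the distribution of volatility given the observed past. In Example 2, for bounded $g$ and small $s>0$,

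$$\mathbb E\big[V_t^s\,g(y_{t-1},y_{t-2},\dots)\big]=\mathbb E\big[|y_t|^s\,g(y_{t-1},y_{t-2},\dots)\big]\big/\,\mathbb E|Z|^s .$$

## 6 Conclusion

Under the conditions of section 3, common volatility can be separated from a linear factor structure using one cross-section. For heavy or generic light tails this requires only two measurements, whatever the number of shocks. For some light-tailed shocks it is impossible at any panel length.

Several questions remain. We do not classify the light-tailed exceptions, and the volatility in our counterexample is not bounded away from zero. Theorem 2 does not cover irregular heavy-tailed distributions with all moments finite. We identify distributions rather than the function $\sigma$, and we do not derive convergence rates.

# APPENDIX

Fix a competing structure. After merging collinear columns and adding constant shocks, we can write

$$Z=\sum_{k=1}^Ja_k\eta_k,\qquad Z'=\sum_{k=1}^Ja_k\eta'_k,$$

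with the same pairwise non-collinear vectors $a_k$. The shift $\mu'$ is absorbed in $\eta'$ because the $a_k$ span $\mathbb R^L$. In sections A and B we rescale so that $|a_k|=1$.

Let $X$, $S$ and $T$ be the largest, the second largest and the sum of the $|\eta_k|$. The letter $C$ denotes a positive constant that may change from line to line. We use the following facts.

- For $w\neq0$, $w^{\mathrm T}Z$ has a continuous distribution. So $w^{\mathrm T}Y$ and $w^{\mathrm T}Z'$ are a.s. nonzero.
- By independence, $\mathbb E|Z|^s<\infty$ if and only if $\mathbb E|\eta_k|^s<\infty$ for all $k$.
- Since $S^s\le\sum_{j<k}|\eta_j\eta_k|^{s/2}$, we have $\mathbb ES^s<\infty$ for $0<s<2\alpha$.
- If $|\eta_j|=X$, then $\operatorname{dist}(Z,\mathbb Ra_j)\le T-X\le JS$.
- A finite measure on $(0,\infty)$ is determined by its Mellin transform on any open interval where the transform is finite.

## A Proof of Lemma 1

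The directions $Z/|Z|$ and $Z'/|Z'|$ both have the distribution of $Y/|Y|$. Let $B$ be the set of unit vectors at distance at least $\delta$ from every line $\mathbb Ra_k$. For small $\delta$ it has probability $\pi>0$.

Let $W$ be distributed as $|Z'|$ given $Z'/|Z'|\in B$, and $W'$ as $|Z|$ given $Z/|Z|\in B$. On the latter event $\delta|Z|\le JS$, so $W'$ has moments of all orders below $2\alpha$. Likewise $W$ has moments below $2\alpha'$, where $\alpha'$ is the index of $Z'$.

For bounded $g\ge0$ and $0<s<s_0$, put $\omega_s(g)=\mathbb E[|Z|^sg(Z/|Z|)]$, and define $\omega'_s$ similarly. Then $\mathbb EV^s\,\omega_s=\mathbb EV'^s\,\omega'_s$, with all terms finite. Hence

$$\mathbb EW^s\,\omega_s(g)=\frac{\omega'_s(1_B)\,\omega_s(g)}{\pi}=\frac{\omega_s(1_B)\,\omega'_s(g)}{\pi}=\mathbb EW'^s\,\omega'_s(g).$$

This gives $WZ\sim W'Z'$ and (4).

If $\alpha<\alpha'$, then $W'Z'$ has a moment of order above $\alpha$ while $WZ$ does not. The case $\alpha'<\alpha$ is symmetric, so $\alpha=\alpha'$. Equation (3) follows from $\mathbb Ep(WZ)=\mathbb Ep(W'Z')$. The last claim follows from (3), (4) and uniqueness of Mellin transforms. ∎

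## B Proof of Theorem 2

Let $\mathcal C_k=\{z:\operatorname{dist}(z,\mathbb Ra_k)\le\delta_0|z|\}$. We take $\delta_0$ so small that $\operatorname{dist}(z,\mathbb Ra_j)>\delta_0|z|$ for all nonzero $z\in\mathcal C_k$ and all $j\ne k$. Let $w_k$ be a unit vector orthogonal to $a_k$. Note that $w_k^{\mathrm T}Z$ is independent of $\eta_k$.

### B.1 Case (a)

Here $\alpha<\infty$. Relabel so that $\eta_1$ has index $\alpha$, and write $w=w_1$.

**(i) Large observations.** Fix $0<\tau<\alpha/2$, and let

$$\psi_M(x)=\min(x^{\alpha+\tau},Mx^{\alpha-\tau}).$$

Let $g_-(r)$ and $g_+(r)$ be the minimum and the maximum of $r^{\alpha-\tau}$ and $r^{\alpha+\tau}$. Then $g_-(r)\psi_M(x)\le\psi_M(rx)\le g_+(r)\psi_M(x)$. The number $N_M=\mathbb E\psi_M(|\eta_1|)$ is finite, and tends to infinity with $M$.

For Borel $b$ with values in $[0,1]$, define

$$I_M(b)=\mathbb E\big[\psi_M(|WZ|)\,1\{WZ\in\mathcal C_1\}\,b(Ww^{\mathrm T}Z)\big].$$

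It depends only on the distribution of $WZ$, so it is the same for both structures.

Let $E=\{|Z-a_1\eta_1|\le\delta|\eta_1|\}$, with $\delta$ small. On $E$, we have $Z\in\mathcal C_1$ and $|Z|/|\eta_1|\in[1-\delta,1+\delta]$. Off $E$, we claim that $|\eta_1|\le CS$ and $|Z|1\{Z\in\mathcal C_1\}\le CS$.

- If $|\eta_1|=X$, then $\delta|\eta_1|<JS$, which gives both bounds.
- If $|\eta_j|=X$ for some $j\ne1$, then $|\eta_1|\le S$, and on $\mathcal C_1$ we have $\delta_0|Z|\le\operatorname{dist}(Z,\mathbb Ra_j)\le JS$.

Since $W$ and $S$ have moments of order $\alpha+\tau$, the complement of $E$ contributes a term that is bounded uniformly in $M$. Using the independence of $\eta_1$ and $(W,w^{\mathrm T}Z)$, we get

$$I_M(b)\ \ge\ (1-\delta)^{\alpha+\tau}N_M\,\mathbb E[g_-(W)b(Ww^{\mathrm T}Z)]-C,$$

$$I_M(b)\ \le\ (1+\delta)^{\alpha+\tau}N_M\,\mathbb E[g_+(W)b(Ww^{\mathrm T}Z)]+C,$$

where $C$ does not depend on $M$.

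The same bounds hold for $(W',Z')$, with $N'_M=\mathbb E\psi_M(|\eta_1'|)$. As $I_M(1)\to\infty$, we also have $N'_M\to\infty$. Let $M\to\infty$ and then $\delta\to0$. Every limit point of $I_M(b)/I_M(1)$ lies between

$$\frac{\mathbb E[g_-(W)b(Ww^{\mathrm T}Z)]}{\mathbb Eg_+(W)}\quad\text{and}\quad\frac{\mathbb E[g_+(W)b(Ww^{\mathrm T}Z)]}{\mathbb Eg_-(W)},$$

and also between the primed versions of these numbers. Letting $\tau\to0$ yields

$$\frac{\mathbb E[W^\alpha b(Ww^{\mathrm T}Z)]}{\mathbb EW^\alpha}=\frac{\mathbb E[W'^\alpha b(W'w^{\mathrm T}Z')]}{\mathbb EW'^\alpha}.$$

By monotone convergence this extends to $b(x)=|x|^z$, $0<z<\alpha$. Equation (3) gives $\mathbb E|w^{\mathrm T}Z'|^z=c(z)\mathbb E|w^{\mathrm T}Z|^z$, so

$$c(\alpha+z)=c(\alpha)\,c(z),\qquad 0<z<\alpha. \tag{B1}$$

**(ii) Removing the periodic factor.** The function $c$ is meromorphic on the strip $0<\operatorname{Re}s<2\alpha$, and positive on $(0,2\alpha)$. By (B1) it extends to a meromorphic function on $\mathbb C$ that is analytic and positive along the real axis. With $\rho=c(\alpha)^{1/\alpha}$, the extension satisfies $c(j\alpha)=\rho^{j\alpha}$ for all integers $j$.

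Suppose that $1/V$ is bounded. Then $\mathbb EV^s$ is analytic on $\operatorname{Re}s<s_0$. By (4), $\mathbb EV'^s$ continues analytically along $(-\infty,s_0)$ as $\mathbb EV^s/c(s)$. Landau's theorem states that the Laplace transform of a positive measure is singular at a finite abscissa of convergence (Widder, 1941, chapter II, Theorem 5b). So $\mathbb EV'^s$ is finite and equal to $\mathbb EV^s/c(s)$ for all $s<0$.

It follows that $\mathbb E(\rho V')^{-j\alpha}=\mathbb EV^{-j\alpha}$ for all $j\ge1$. The bounded variable $V^{-\alpha}$ is determined by its moments, so $\rho V'\sim V$. Then (4) gives $c(s)=\rho^s$ for small $s$, and Lemma 1 applies. If $V$ is bounded, use positive exponents instead. ∎

### B.2 Case (b)

Now $\alpha=\infty$. Put $\Delta_s=T^s-X^s$, $m(s)=\mathbb E\max(1,X)^s$ and $b_i=m(i)/i!$.

**Lemma 8** *Let $\eta_1,\dots,\eta_J$ be independent, with all moments finite. Consider the property*

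$$\sup_{n\le s\le n+1}\ \mathbb E[\Delta_s(1+S)]\big/m(s)\to0. \tag{B2}$$

*If $X$ is not light-tailed, (B2) holds along a subsequence of integers $n$. If the variables satisfy condition (b) of Theorem 2, it holds as $n\to\infty$.*

*Proof.* We first find numbers $R_n\to\infty$ such that

$$i^4b_i\le CR_n^{\,i-3}\quad(3\le i\le n),\qquad R_n^{\,n-3}\le Cn^4b_n. \tag{B3}$$

In the first case, the sequence $R_n=(n^4b_n)^{1/(n-3)}$, $n\ge4$, is unbounded. It satisfies (B3) at the indices where it reaches a new maximum.

In the second case, $m(n)$ is within constant factors of $(n!)^\gamma\beta_n$, for some $\gamma>1$ and some log-convex $\beta$. Indeed, sums of log-convex sequences are log-convex, and light-tailed shocks are negligible. The sequence $i^4(i!)^{\gamma-1}\beta_i$ is eventually log-convex. So $i^4b_i$ is within constant factors of a log-convex sequence $(B_i)_{i\ge3}$ with $B_3=1$. Then $R_n=B_n^{1/(n-3)}$ tends to infinity and satisfies (B3) for all $n$.

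Let $s=n+\theta$, with $0\le\theta\le1$. Since $T\le JX$, we have $\Delta_s\le(J+1)X^\theta\Delta_n$. Moreover

$$\Delta_n\le2\sum_{\mathbf i}\frac{n!}{i_1!\cdots i_J!}\prod_k|\eta_k|^{i_k},$$

where $\mathbf i$ runs over the multi-indices of sum $n$ with at least two nonzero entries.

For each $\mathbf i$, let $k$ index a largest entry, and put $\xi_l=\max(1,|\eta_l|)$. Then $X^\theta(1+S)\le2\xi_k^\theta\prod_{l\ne k}\xi_l^2$. Log-convexity of $m$ gives $m(i_k+\theta)/m(s)\le m(i_k)/m(n)$. Therefore

$$\frac{\mathbb E[\Delta_s(1+S)]}{m(s)}\le\frac{C}{b_n}\sum_{\mathbf i}b_{i_k}\prod_{l\neq k}\frac{m(i_l+2)}{i_l!}.$$

As $i_k\ge n/J$, (B3) gives $b_{i_k}\le Cn^{-4}R_n^{\,i_k-3}$. For $l\ne k$ we have $i_l\le n/2$. The corresponding factor is a constant if $i_l=0$, and is at most $C(i_l+2)^{-2}R_n^{\,i_l-1}$ otherwise. At least one such $i_l$ is nonzero, and $\sum_i(i+2)^{-2}<\infty$. So the right-hand side is at most $Cn^{-4}R_n^{\,n-4}/b_n\le C/R_n$. ∎

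**(i) The vector $Z'$ is not light-tailed.** Let $\eta_1$ have regular heavy tails. Let $d(z)$ be the distance from $z$ to the union of the lines $\mathbb Ra_k$, and take a unit vector $u$ with $u^{\mathrm T}a_1\neq0$. Apply Lemma 8 to the variables $(u^{\mathrm T}a_k)\eta_k$, marking the associated quantities with a tilde.

We have $d(Z)\le C\tilde S+\sum_{l:\,u^{\mathrm T}a_l=0}|\eta_l|$, and the last sum is independent of $\tilde T$. Also $\mathbb E[\tilde X^n(1+\tilde S)]\le C\tilde m(n)$ by independence. With (B2), this gives $\mathbb E[|u^{\mathrm T}Z|^nd(Z)]\le C\tilde m(n)$.

Next, $|u^{\mathrm T}Z|^{n+1}\ge\tilde X^{n+1}-\tilde\Delta_{n+1}$ by convexity. So, for large $n$ and some $\gamma>1$,

$$\mathbb E|u^{\mathrm T}Z|^{n+1}\ge\tilde m(n+1)/2\ge n^\gamma\tilde m(n)/C.$$

We can transfer the resulting inequality to $Z'$ by (3), since both integrands have degree $n+1$:

$$\mathbb E[|u^{\mathrm T}Z'|^nd(Z')]\le Cn^{-\gamma}\,\mathbb E|u^{\mathrm T}Z'|^{n+1}. \tag{B4}$$

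Suppose first that some $\eta'_j$, $j\neq1$, has infinite support, and choose $u$ orthogonal to $a_j$. Condition on the other shocks, which fixes $u^{\mathrm T}Z'$. If $|u^{\mathrm T}Z'|\ge\delta$, then $d(Z')<\delta$ requires $\eta'_j$ to lie in one of $J-1$ intervals of length $O(\delta)$. For small $\delta$, any such intervals miss a neighborhood of one of $J$ fixed support points. So the left-hand side of (B4) is at least $\mathbb E|u^{\mathrm T}Z'|^n/C$. Successive moments of $|u^{\mathrm T}Z'|$ thus have ratios of at least $n^\gamma/C$, and $Z'$ is not light-tailed.

Otherwise $w_1^{\mathrm T}Z'$ takes finitely many values, all nonzero, so $|Z'|/|w_1^{\mathrm T}Z'|\le C|Z'|$. This ratio is distributed as $|Z|/|w_1^{\mathrm T}Z|$. Conditioning on all shocks but $\eta_1$ shows that it is not light-tailed, and so neither is $Z'$.

By Lemma 8, there is a sequence of integers $n$ along which (B2) holds for both structures.

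**(ii) A pointwise bound.** For large $s$ and $0\le z\le1$,

$$\Big|\,|Z|^s1\{Z\in\mathcal C_k\}-|\eta_k|^s\Big|\ |w_k^{\mathrm T}Z|^z\le C\Delta_s(1+S). \tag{B5}$$

To check it, fix a small $\delta$ and distinguish three cases.

- If $T-X\ge\delta X$, then $T^s\le2\Delta_s$ and $T\le CS$.
- If $T-X<\delta X$ and $|\eta_k|=X$, then $Z\in\mathcal C_k$, the first factor is at most $\Delta_s$, and $|w_k^{\mathrm T}Z|\le JS$.
- If $T-X<\delta X$ and $|\eta_j|=X$ for some $j\neq k$, then $Z\notin\mathcal C_k$. The left-hand side is at most $S^s(1+JX)$. This is at most $\Delta_s(1+JS)$, because $\Delta_s\ge X^{s-1}S$.

The same bound holds for $Z'$.

**(iii) Conclusion.** The function

$$p(x)=\sum_k|x|^s\,1\{x\in\mathcal C_k\}\,\frac{|w_k^{\mathrm T}x|^z}{\mathbb E|w_k^{\mathrm T}Z|^z}$$

is homogeneous of degree $s+z$. Let $M_s=\sum_k\mathbb E|\eta_k|^s$, which is within constant factors of $m(s)$. Along our sequence, and for $s\in[n,n+1]$, (B2), (B5) and (3) give

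$$\mathbb Ep(Z)=M_s(1+o(1)),\qquad \mathbb Ep(Z')=c(z)M'_s(1+o(1)).$$

Hence $c(s+z)=c(z)(M'_s/M_s)(1+o(1))$. Comparing with $z=0$ yields $c(s+z)/c(s)\to c(z)$. For $z,z'\ge0$ with $z+z'\le1$, it follows that

$$c(z+z')=\lim\frac{c(n+z'+z)}{c(n+z')}\cdot\frac{c(n+z')}{c(n)}=c(z)\,c(z').$$

As $c$ is continuous, $c(z)=\rho^z$ on $[0,1]$, and Lemma 1 applies. ∎

## C Proof of Theorem 3

By Lemma 1, $Z'$ has all moments. Write $c_n=c(n)$. It suffices to show that $c_j=\rho^j$ for all even $j$. Indeed, $|Z|$ multiplied by an independent random sign is light-tailed, hence determined by its moments. So $|Z'|\sim\rho|Z|$, and (3) gives $c(s)=\rho^s$.

Let $t_n=\mathbb E\eta_1^n$. For every finitely generated extension $\mathbb F$ of $\mathbb F_0$,

$$t_n\notin\mathbb F(t_1,\dots,t_{n-1})\quad\text{for all large }n. \tag{C1}$$

This is because the transcendence degree of $\mathbb F(t_1,\dots,t_n)$ over $\mathbb F_0(t_1,\dots,t_n)$ is finite and nonincreasing, and drops by one at each $n\ge3$ where (C1) fails.

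Let $\mathbb F_1$ be generated over $\mathbb F_0$ by the entries of $a_1,\dots,a_J$. All polynomials below have coefficients in $\mathbb F_1$. For $n\ge J-1$, some product of $n$ linear forms equals one at $a_k$ and zero at the other $a_l$. Applying (3) to it gives

$$\mathbb E\eta_k'^n=c_n\mathbb E\eta_k^n+\text{a polynomial in }c_n\text{ and in moments of }\eta,\eta'\text{ of order}<n. \tag{C2}$$

Next, take $w\neq0$ orthogonal to $a_1$. For $k\ge2$, take a linear form $\ell_k$ with $\ell_k(a_1)=1$ and $\ell_k(a_k)=0$. For even $j$ and $n\ge(J-1)(j+1)$, let $p_{n,j}(z)$ be $(w^{\mathrm T}z)^j$ times a product of $n$ of the forms $\ell_k(z)$, each used at least $j+1$ times. Then $p_{n,j}(Z)$ has degree below $n$ in each $\eta_k$, $k\ge2$. In $\eta_1$ it has degree $n$ and leading coefficient $(w^{\mathrm T}Z)^j$. So

$$\mathbb Ep_{n,j}(Z)=t_n\,\mathbb E(w^{\mathrm T}Z)^j+\text{a polynomial in moments of order}<n, \tag{C3}$$

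and similarly for $Z'$.

By (C1), the expression (C3) is nonzero for fixed $j$ and large $n$. Then $c_{n+j}=\mathbb Ep_{n,j}(Z')/\mathbb Ep_{n,j}(Z)$ is a rational function of moments of order at most $n$. Use this with $j=2$, together with (C2), and adjoin to $\mathbb F_1$ finitely many initial values of $c_n$ and $\mathbb E\eta_k'^n$. By induction, we obtain a finitely generated extension $\mathbb F$ such that $c_{n+2}$ and all $\mathbb E\eta_k'^n$ belong to $\mathbb K_n=\mathbb F(t_1,\dots,t_n)$, for every $n$.

Fix an even $j\ge2$ and let $n$ be large. Using $p_{n-2,j+2}$, we see that $c_{n+j}\in\mathbb K_{n-2}$. Now substitute (C2) and (C3) in $\mathbb Ep_{n,j}(Z')=c_{n+j}\mathbb Ep_{n,j}(Z)$, and use $\mathbb E(w^{\mathrm T}Z')^j=c_j\mathbb E(w^{\mathrm T}Z)^j$. This gives

$$(c_{n+j}-c_nc_j)\,\mathbb E(w^{\mathrm T}Z)^j\;t_n\in\mathbb K_{n-1}.$$

The coefficient of $t_n$ belongs to $\mathbb K_{n-1}$, so it vanishes by (C1). Thus $c_{n+j}=c_nc_j$ for large $n$. Computing $c_{n+j+2}$ in two ways gives $c_{j+2}=c_jc_2$, as required. ∎

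## D Proof of Theorem 4

Here $J=K$. By Lemma 1, $Z'$ has all moments and zero mean, so we may center the $\eta'_k$. Rescale the competing structure so that $c_2=1$.

Let $G_n$ be the analog of $F_n$ for $Z'$. Then $G_n=c_nF_n$. The formal series $F=\sum F_n$ and $G=\sum G_n$ have logarithms whose terms of degree $n$ lie in $\mathcal D_n$. So $\lambda=\log G-\log F$ has terms $\lambda_n\in\mathcal D_n$, and

$$\sum_n(c_n-1)F_n=F\,(e^\lambda-1). \tag{D1}$$

For forms of degree $n$, put $\langle p,f\rangle=p(\partial)f$. We have $\langle p,F_n\rangle=\mathbb Ep(Z)$. For a form $g$ of degree $i$,

$$\langle p,(a^{\mathrm T}u)^{n-i}g\rangle=(n-i)!\,(g(\partial)p)(a).$$

By A1, $\mathbb Eh(Z)^2>0$ for every nonzero form $h$.

**(i) Even degrees.** We claim that $F_n\notin\mathcal D_n$ for even $n\ge4$. For $n=4$ this is condition (i), since $F_4-F_2^2/2\in\mathcal D_4$. For $n\ge6$, the forms of degree $n/2$ have dimension greater than $L(L+1)/2\ge K$, so a nonzero $h$ vanishes at all $a_k$. Then $h^2$ annihilates $\mathcal D_n$ but not $F_n$.

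**(ii) The first discrepancy.** If $G=F$, then $Z'\sim Z$ because $Z$ is light-tailed, and Lemma 1 concludes. Otherwise, let $m\ge3$ be the first degree with $G_m\ne F_m$. By (D1),

$$\lambda_m=(c_m-1)F_m\neq0 .$$

So $F_m$ is a nonzero element of $\mathcal D_m$, and $m$ is odd. This settles the symmetric case. In the other case, $m=3$ or $m\ge9$.

Degree $m+1$ of (D1) reads $(c_{m+1}-1)F_{m+1}=\lambda_{m+1}$. Both sides vanish by step (i). In degree $n=m+3$, we then have, modulo $\mathcal D_n$,

$$(c_n-1)F_n\equiv\lambda_mF_3+\tfrac12\lambda_3^2\,1\{m=3\}. \tag{D2}$$

If $m=3$, the right-hand side is $\frac12(c_3^2-1)F_3^2$, with $c_3>0$ and $c_3\neq1$. This contradicts condition (ii).

Let $m\ge9$. Since $KL\le L^2(L+1)/2<\binom{L+5}{6}$, some nonzero form $h$ of degree $n/2$ has zero gradient at all $a_k$. Then $h^2$ vanishes to order four at these points, so it annihilates $\mathcal D_n$ and $\lambda_mF_3$. By (D2), $c_n=1$ and $\lambda_mF_3\in\mathcal D_n$.

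Choose $j$ such that $(a_j^{\mathrm T}u)^m$ has a nonzero coefficient in $\lambda_m$, and choose coordinates in which $a_j$ is the first basis vector. By A2, some quadratic form $q$ equals one at $a_j$ and zero at the other $a_k$. As $F_3^2\notin\mathcal D_6$, $F_3$ is not a multiple of $u_1^3$. Take a monomial $u_1^{3-i}u_2^{\beta_2}\cdots u_L^{\beta_L}$ of $F_3$ with $i=\sum\beta_l\ge1$ maximal, and let

$$p(z)=q(z)^4\,z_1^{\,n-8-i}z_2^{\beta_2}\cdots z_L^{\beta_L}.$$

This form vanishes at $a_j$, and vanishes to order four at the other $a_k$. In $(F_3(\partial)p)(a_j)$ only the chosen monomial contributes, and its contribution is nonzero. So $p$ annihilates $\mathcal D_n$ but not $\lambda_mF_3$, a contradiction. Separation given $A$ follows.

**(iii) Genericity.** Consider the conditions that $F_2^2$, $F_5$ and $F_7$ are nonzero modulo $\mathcal D_4$, $\mathcal D_5$ and $\mathcal D_7$, and that $F_6$ and $F_3^2$ are linearly independent modulo $\mathcal D_6$. They are rank conditions on polynomials in the cumulants, so it suffices to verify them at one point.

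Set the cumulants of orders two to seven equal to one for $\eta_1,\eta_2$, and to zero for the other shocks. All the forms then depend only on $x_1=a_1^{\mathrm T}u$ and $x_2=a_2^{\mathrm T}u$, and none contains the monomial $x_1^{n-1}x_2$.

Suppose that an element of $\mathcal D_n$ depends only on $x_1,x_2$. Applying the operators $q(\partial)$ above shows that it involves only columns in the plane of $a_1,a_2$. By A2 there is at most one further column in that plane, and it would produce $x_1^{n-1}x_2$. So we need only work modulo $x_1^n$ and $x_2^n$.

Now $F_2^2$ contains $x_1^2x_2^2$, $F_5$ contains $x_1^2x_2^3$, and $F_7$ contains $x_1^3x_2^4$. Lastly, $F_3^2$ contains $x_1^3x_2^3$, and $F_6$ contains $x_1^2x_2^4$, which is absent from $F_3^2$.

**(iv) Equiangular lines.** If $K<L(L+1)/2$, the argument of step (i) works for $n=4$, so condition (i) holds. Suppose that $K=L(L+1)/2$ and that condition (i) fails. Change coordinates so that $\operatorname{Var}(Z)=I$, and rescale so that $|a_k|=1$. Then $|u|^4=\sum_k\nu_k(a_k^{\mathrm T}u)^4$. Pairing with $(z^{\mathrm T}Mz)(z^{\mathrm T}\tilde Mz)$, for symmetric $M,\tilde M$, gives

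$$\operatorname{tr}M\operatorname{tr}\tilde M+2\operatorname{tr}(M\tilde M)=3\sum_k\nu_k\,(a_k^{\mathrm T}Ma_k)(a_k^{\mathrm T}\tilde Ma_k).$$

The basis $(a_ka_k^{\mathrm T})$ is thus orthogonal for the scalar product dual to the left-hand side. That scalar product is proportional to $\operatorname{tr}(M\tilde M)-\operatorname{tr}M\operatorname{tr}\tilde M/(L+2)$. Hence $(a_j^{\mathrm T}a_k)^2=1/(L+2)$ for all $j\ne k$. ∎

## E Proof of Theorem 6

**(i) From cross-sections to processes.** Let $K>L$, and let the shocks have densities. Let $v$ be any vector of positive volatilities independent of $\eta$, and put $\varepsilon=(v_k\eta_k)_k$.

Take a linear form $\ell$ outside the row space of $A$, and let $H(\cdot\mid y)$ be the distribution function of $\ell(\varepsilon)$ given $A\varepsilon=y$. Since $\varepsilon$ has a density, $H(\ell(\varepsilon)\mid A\varepsilon)$ is uniform and independent of $A\varepsilon$. Composing with a Borel map, we obtain a function $\sigma$ such that $\sigma(\varepsilon)\sim v$, independently of $A\varepsilon$.

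Start model (1) from $\varepsilon_0\sim\varepsilon$. Suppose that $\sigma(\varepsilon_{t-1})\sim v$ is independent of $y_0,\dots,y_{t-1}$. Then $\varepsilon_t\sim\varepsilon$ is independent of these variables as well, so $\sigma(\varepsilon_t)\sim v$ is independent of $y_0,\dots,y_t$. By induction, the model is stationary and the $y_t$ are i.i.d. It therefore suffices to match distributions in one period.

**(ii) Part (a).** After changing the sign of $\eta_1$, the columns in Example 1 satisfy $a_1+a_2+a_3=0$. Let $B_1,B_2,B_3$ be i.i.d. Bernoulli$(p)$, let $q=1-p$, and put $\xi=\sum a_kB_k=\sum a_k(B_k-p)$. Then $\xi$ equals $a_k$ with probability $pq^2$, equals $-a_k$ with probability $p^2q$, and is zero otherwise. So its characteristic function is

$$\varphi_\xi(u)=1+\sum_kh(a_k^{\mathrm T}u),\qquad h(t)=pq^2(e^{it}-1)+p^2q(e^{-it}-1).$$

Let the $\eta_k$ be i.i.d. with characteristic function $\exp\int_0^1h(rt)\,dr/r$, and then center them. Centering leaves $Z$ unchanged, since the columns sum to zero. These variables are infinitely divisible, with an infinite, absolutely continuous Lévy measure on $[-1,1]$. So they have all exponential moments, characteristic functions without zeros, and densities (Sato, 1999, Theorem 27.7). Moreover,

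$$\frac{d}{dr}\big[r\varphi_Z(ru)\big]=\varphi_Z(ru)\Big(1+\sum_kh(ra_k^{\mathrm T}u)\Big)=\varphi_Z(ru)\,\varphi_\xi(ru).$$

Integrating over $r\in[0,1]$ gives

$$A\eta\sim U\,A\eta',\qquad \eta_k'=\eta_k+B_k-p,$$

where $U$ is uniform on $(0,1)$ and $U,\eta,B$ are independent. Apply step (i) with $v=(U,U,U)$ and shocks $\eta'$.

Take $p=1/3$. The Bernoulli characteristic function then has no real zeros. The second and fourth cumulants of $\eta_k$ are $pq/2$ and $pq/4$, so $\eta_k$ has kurtosis $15/2$. The kurtosis of $\eta'_k$ is $17/6$, and that of $U\eta'_k$ is $(9/5)(17/6)=5.1$. The choice $p=1/2$ gives the symmetric example.

**(iii) Part (b).** Write $a_1=\sum_{k\ge2}\theta_ka_k$. Let $P(x)$ be the product of $x_1\pm\theta_2x_2\pm\dots\pm\theta_Kx_K$ over all choices of signs. It is even in each variable, so $P(x)=\tilde P(x_1^2,\dots,x_K^2)$ for a homogeneous polynomial $\tilde P$.

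Let the vector $\nu$ of squared volatilities have density $f$, uniform on $[1,2]^K$. The characteristic function of $\varepsilon$ is

$$\int e^{-\sum_k\nu_kx_k^2/2}f(\nu)\,d\nu .$$

Let $g\ge0$ be smooth, nonzero and supported inside the cube. For small $\tau>0$, $f+\tau\tilde P(\partial)g$ is also a density. Integration by parts shows that this perturbation changes the characteristic function by $P(x)$ times a positive function. The change vanishes at $x=A^{\mathrm T}u$, but not at $x=(t,0,\dots,0)$ with $t\ne0$. Apply step (i) to both densities. ∎

## F Proofs of Corollary 5 and Theorem 7

**Corollary 5.** For (a), suppose that $\mu'+A\eta'\sim\rho Z$. Then the $\eta'_k$ have finite variances and characteristic functions without real zeros. Let $\kappa_k$ be the log characteristic function of $\eta'_k$. The Hessian of the log characteristic function of $\rho Z$ is

$$\sum_k\kappa_k''(a_k^{\mathrm T}u)\,a_ka_k^{\mathrm T}.$$

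By A2 it determines each $\kappa''_k$, as in Székely and Rao (2000) and BR. So $\eta'_k\sim\rho\eta_k$ up to location, and zero means fix the location.

For (b), apply Theorem 10.3.1 of Kagan, Linnik and Rao (1973) to $\rho Z\sim Z'$. It states that, in two linear representations of the same distribution, a column of the first that is proportional to no other column of either representation carries a normal variable. ∎

**Theorem 7.** Almost surely, the criterion at the true structure tends to zero, and hence so does the criterion at the estimator. The characteristic function of $\widehat V\widehat Z$ thus converges to that of $Y$ in the weighted $L^2$ norm. This implies that $\widehat V\widehat Z$ converges weakly to $Y$. We work on this event.

The normalization implies $\Pr(|\widehat Z|>1/3)\ge1/4$ and $\Pr(|\widehat Z|<3)\ge1/4$. By independence,

$$\Pr(\widehat V>3r)\le4\Pr(|\widehat V\widehat Z|>r),\qquad\Pr(\widehat V<r/3)\le4\Pr(|\widehat V\widehat Z|<r).$$

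As $Y\neq0$ a.s., $\widehat V$ is tight in $(0,\infty)$. Hence $\widehat Z$ is tight.

Normalize the estimated columns to unit length, and center the estimated shocks at their medians. If $\widehat Z$ lies in a ball with probability at least $1-\delta$, then by Fubini's theorem each of its independent summands lies in a translate of that ball with at least the same probability. So the centered shocks are tight, and the shift is bounded.

Along a subsequence of any subsequence, all these objects converge. The limit is a normalized competing structure, so it satisfies (2). Since $\mathbb E[\rho|Z|/(1+\rho|Z|)]$ is strictly increasing in $\rho$, we have $\rho=1$. This proves the first claim.

If $A$ is known, the proof of Corollary 5(a) shows that each limiting shock is distributed as $\eta_k$ up to location. Weak convergence to a continuous distribution function is uniform, which proves the second claim. ∎
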